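# A short proof that the netflow distance between point sets is a polynomial time computable metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramon and Bruynooghe extended a metric between points to a metric between finite, possibly weighted, sets of points which is computable in polynomial time. Their proof multiplies two flows and quotes two results on minimum cost flows. Later proofs first reduce the problem to one in which both sets have the same size.

This note adds the two flows instead. A single rerouting step then gives the triangle inequality, for matchings and for real weights alike. The same step reduces the computation to a sequence of shortest path problems. The normalised variant is also covered.

## 1 Introduction

Many methods for comparing structured objects need a distance that obeys the usual axioms:

**Definition 1 (metric).** *A symmetric function $d: O\times O\to\mathbb R^+$ is a metric if it vanishes exactly on the pairs $(x,x)$ and $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z\in O$.*

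Ramon and Bruynooghe [15] measure the distance between two finite subsets of a metric space by an optimal matching, with a penalty $M/2$ for each unmatched point. Their netflow distance generalises this to weighted sets. Their main result (theorems 7 and 8, with theorems 2 and 3 as corollaries) is that these distances are metrics and, for integer weights, are computable in polynomial time.

The proof given here rests on one observation. The sum of a flow from $A$ to $B$ and a flow from $B$ to $C$ is already a flow from $A$ to $C$. Its only defect is that it makes intermediate stops, and these can be skipped at no extra cost. Skipping stops is a classical device. The contribution of this note is to organise the whole proof around it, so that the other constructions in the known proofs become unnecessary. The only result quoted is the Bellman–Ford shortest path algorithm.

Section 2 fixes notation, and section 3 reviews the earlier proofs and the sources of the ideas. Section 4 states the results on matchings and section 5 derives the normalised version. Section 6 proves the weighted theorem and can be read directly after section 2. Section 7 is a summary.

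## 2 Preliminaries

Throughout, $(X,d)$ is a metric space, $M>0$ is a constant, $\mathbb R^+=[0,\infty)$, $t^+=\max(t,0)$, and $\#A$ is the number of elements of $A$.

**Definition 2 (weighted set).** *A weighted set is a function $\alpha:X\to\mathbb R^+$ with finite support. Its size is $|\alpha|=\sum_x\alpha(x)$.*

**Definition 3 (nodes and edge costs).** *The nodes are the points of $X$ and one extra node $*$. Every ordered pair of nodes is an edge, and an edge $(x,x)$ is a loop. For $x,y\in X$ the edge costs are*
$$w(x,y)=d(x,y),\qquad w(x,*)=w(*,x)=M/2,\qquad w(*,*)=0 .$$

For every $x\in X$ and all nodes $y,z$,
$$w(y,z)\le w(y,x)+w(x,z).\tag{1}$$
If $y,z\in X$, this is the triangle inequality for $d$. Otherwise the left side is at most $M/2$ and the right side is at least $M/2$. If $d\le M$ everywhere, then (1) also holds for $x=*$.

**Definition 4 (flow).** *A flow is a nonnegative function $f$ on the edges with finite support. Put $\mathrm{out}_f(x)=\sum_y f(x,y)$ and $\mathrm{in}_f(x)=\sum_y f(y,x)$. The balance of $f$ is $\mathrm{out}_f-\mathrm{in}_f$, its total is $|f|=\sum_e f(e)$, and its cost is $w(f)=\sum_e w(e)f(e)$. It is a flow from $\alpha$ to $\beta$ if its balance equals $\alpha-\beta$ on $X$.*

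The balances of all nodes sum to zero, so those on $X$ determine the one at $*$.

The following fact [2] is needed only for the algorithm.

**Theorem 1 (Bellman–Ford).** *Consider a complete directed graph on $n$ nodes with real edge lengths and no cycle of negative length. The distances from a node $s$ to all nodes, and a simple shortest path from $s$ to a given node, can be found with $O(n^3)$ additions and comparisons.*

## 3 Earlier proofs for distances between point sets

*Gluing.* In [15], flows $f$ and $g$ through a middle set $\beta$ are combined into
$$h(x,z)=\sum_y \frac{f(x,y)\,g(y,z)}{\beta(y)},$$
where $y$ also ranges over the extra node. One then checks the row and column sums of $h$ and estimates a triple sum. This is also the textbook proof for the Wasserstein distance [12, section 2.4]. It needs (1) at $*$, so it does not cover every $M>0$ (see example 2). It also produces fractions, so the passage to matchings uses the integrality theorem for minimum cost flows. That theorem and the algorithm are both quoted.

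*Truncation and padding.* The matching distance reappears as a case of the GOSPA metric [14], whose triangle inequality is proved in three cases according to the cardinalities. Müller, Schuhmacher and Mateu [10] replace $d$ by $\min(d,M)$ and check that adjoining an extra point gives a metric space. They then show that padding the sets to equal size preserves the optimum. Heinemann, Klatt and Munk [6] carry this over to real weights. This is the simplest route I know that covers real weights and every $M>0$. After the reduction it still needs the triangle inequality for equal sizes, the integrality theorem and an assignment algorithm.

*Composing matchings.* Without weights, two matchings can be composed directly, as Wagner and Fischer [17] do for traces between strings. That argument is as short as the one below, but it covers neither real weights nor the computation. A direct proof for matchings is also announced in [15], in a technical report that I have not seen.

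*Flows with intermediate stops.* For metric costs, allowing stops does not change the optimal transport cost. This goes back to Kantorovich and Rubinstein [7]; see also Arens and Eells [1] and Orden [11]. Lemma 1 below is a form of this fact. Its extremal proof is of a familiar kind, as in Harada [5, lemma A.1].

The closest earlier derivation of a triangle inequality that I know is by Piccoli, Rossi and Tournus [13, proposition 17], for signed measures on $\mathbb R^n$. They add two transport problems and cancel the common measure, justifying the cancellation by Kantorovich–Rubinstein duality. The algorithm in section 6 is the successive shortest path method [4, 16].

The proof below uses no product formula, truncation, padding or duality theorem, and it obtains integrality as a by-product. If only the triangle inequality for $d\le M$ is wanted, gluing is of comparable length. The saving is in the theorem as a whole, since one lemma serves for all its parts.

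## 4 The metric based on optimal matchings

A matching between finite sets $A,B\subseteq X$ is a set $r\subseteq A\times B$ in which no two pairs share a first or a second coordinate. The matching distance is
$$d^m(A,B)=\min_r\Big[\sum_{(a,b)\in r}d(a,b)+\frac M2\,(\#A+\#B-2\,\#r)\Big].\tag{2}$$

The next two theorems are proved in section 6, as corollary 1.

**Theorem 2.** *For every $M>0$, $d^m$ is a metric on the finite subsets of $X$.*

**Theorem 3.** *Let $N=\#A+\#B$, and suppose that one evaluation of $d$ takes time at most $T$. Then $d^m(A,B)$ can be computed in time $O(N^2T+N^4)$.*

Additions and comparisons are counted at unit cost.

## 5 Normalised matching metric

Take $M=1$. Following [15], put $d^{m,n}(\emptyset,\emptyset)=0$ and otherwise
$$d^{m,n}(A,B)=\frac{2\,d^m(A,B)}{d^m(A,B)+(\#A+\#B)/2}.$$
Since $d^m(A,\emptyset)=\#A/2$, this is the Steinhaus transform of $d^m$ with base point $\emptyset$. The transform originates in [9] and is used for related distances in [8, 3]. The standard argument for it replaces the three lemmas and the auxiliary theorem used in [15].

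**Theorem 4.** *$d^{m,n}$ is a metric with values in $[0,1]$, computable within the time bound of theorem 3.*

PROOF: Only the triangle inequality for three distinct sets $A,B,C$ is not immediate from (2) and theorems 2 and 3. Let $a,b,c$ be their $d^m$-distances to $\emptyset$, and put $p=d^m(A,B)$, $q=d^m(B,C)$, $r=d^m(A,C)$. Theorem 2 gives $b\le q+c$, $b\le p+a$ and $r\le p+q$. Hence
$$\frac p{p+a+b}+\frac q{q+b+c}\ \ge\ \frac{p+q}{p+q+a+c}\ \ge\ \frac r{r+a+c}.\qquad\square$$

## 6 Generalisation

Let $\mathcal F$ be a family of weighted sets, and let $Q\le\infty$ be an upper bound on their sizes. In [15], a weighting function assigns a weighted set $W[A]$ to each point set $A$, the family consists of these, and $Q$ is the largest size. When the points of each set have positive weights, $W[A]$ determines $A$, so a metric on $\mathcal F$ is a metric on point sets.

**Definition 5 (plan, netflow distance).** *For $\alpha,\beta\in\mathcal F$, a plan from $\alpha$ to $\beta$ is a flow $f$ with $|f|\le Q$ such that $\mathrm{out}_f=\alpha$ and $\mathrm{in}_f=\beta$ on $X$. The netflow distance $d^N(\alpha,\beta)$ is the least cost of such a plan.*

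This is the distance of [15, definitions 18 and 19]. The network used there has supplies $\alpha$ and demands $\beta$, with two extra vertices $a_-,b_-$ that bring both sums up to $Q$. Every supply vertex is joined to every demand vertex by an edge of unlimited capacity. Writing $*$ for both extra vertices, its maximal flows are the plans of total exactly $Q$. Any plan can be filled up to that total on the free edge $(*,*)$. Definition 5 also makes sense for $Q=\infty$, which is needed when the sizes are unbounded.

From now on, assume that at least one of the following holds:

- **(a)** $d(x,y)\le M$ for all $x,y\in X$;
- **(b)** $\sum_x\max(\alpha(x),\beta(x))\le Q$ for all $\alpha,\beta\in\mathcal F$.

Case (a) is the setting of theorem 7 of [15]: that paper introduces $M$ as a large or the maximal distance, and its proof uses $d\le M$. Case (b) allows every $M>0$. It holds if $Q=\infty$. It also holds if the weight of a point does not depend on the set, because then $\max(W[A],W[B])=W[A\cup B]$. Example 1 shows that the theorem is false if nothing is assumed.

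**Lemma 1 (skipping stops).** *Let $\alpha,\beta\in\mathcal F$. For every flow $g$ from $\alpha$ to $\beta$ there is a plan $f$ from $\alpha$ to $\beta$ with $w(f)\le w(g)$. If $\alpha$, $\beta$ and $g$ are integer valued, $f$ can be chosen integer valued.*

PROOF: Consider the flows from $\alpha$ to $\beta$ that cost at most $w(g)$ and use only nodes used by $g$. Choose one, $h$, of least total. It exists because those of total at most $|g|$ form a nonempty compact set. In the integer case, choose among integer flows only.

The flow $h$ has no loops, since they could be deleted. Suppose that $h(y,x)$ and $h(x,z)$ are both positive at a node $x$ where (1) holds. Subtract the smaller value from both and add it to $h(y,z)$. This keeps all balances, does not raise the cost, and lowers the total, a contradiction. So no such node both sends and receives.

It follows that $\mathrm{out}_h=(\alpha-\beta)^+$ and $\mathrm{in}_h=(\beta-\alpha)^+$ on $X$. Add a loop of value $\min(\alpha(x),\beta(x))$ at each $x\in X$. The resulting flow $f$ has the same cost as $h$, and $\mathrm{out}_f=\alpha$, $\mathrm{in}_f=\beta$ on $X$.

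Finally, $|f|\le Q$. In case (a), the node $*$ sends nothing or receives nothing, so $|f|$ is $|\alpha|$ or $|\beta|$. In case (b), every edge used by $h$ has an end in $X$, so $|h|\le\sum_x|\alpha(x)-\beta(x)|$ and $|f|\le\sum_x\max(\alpha(x),\beta(x))$. $\square$

Sending all of $\alpha$ to $*$ and all of $\beta$ from $*$ is a flow from $\alpha$ to $\beta$, so plans exist. Those with $f(*,*)=0$ form a compact set, so the least cost is attained.

**Theorem 5.** *$d^N$ is a metric on $\mathcal F$.*

PROOF:

- A plan has cost zero exactly when it uses only loops, and such a plan exists exactly when $\alpha=\beta$.
- Reversing all edges gives $d^N(\alpha,\beta)=d^N(\beta,\alpha)$.
- Let $f$ and $g$ be cheapest plans from $\alpha$ to $\beta$ and from $\beta$ to $\gamma$. Then $f+g$ has balance $(\alpha-\beta)+(\beta-\gamma)=\alpha-\gamma$ on $X$. By lemma 1,
$$d^N(\alpha,\gamma)\le w(f+g)=d^N(\alpha,\beta)+d^N(\beta,\gamma).\qquad\square$$

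By lemma 1, an algorithm only has to find a cheapest flow with the right balance. It can ignore $Q$, the capacities and the two sides of the network.

**Theorem 6.** *Let $\alpha,\beta\in\mathcal F$ be integer valued, let $N=|\alpha|+|\beta|$, and let $T$ be as in theorem 3. Then $d^N(\alpha,\beta)$ is attained by an integer plan and can be computed in time $O(N^2T+N^4)$.*

PROOF: Let $V$ consist of $*$ and the supports of $\alpha$ and $\beta$, so that $\#V\le N+1$. Every plan from $\alpha$ to $\beta$ lives on $V$, and only flows on $V$ are considered below.

Call $u:V\to\mathbb R$ a *potential* for a flow $h$ if $u(y)-u(x)\le w(x,y)$ for all $x,y$, with equality whenever $h(x,y)>0$. A flow $h$ with a potential is cheapest for its balance. Indeed, every flow $g$ satisfies
$$w(g)\ \ge\ \sum_{x,y}g(x,y)\,\big(u(y)-u(x)\big)=\sum_x u(x)\,\big(\mathrm{in}_g(x)-\mathrm{out}_g(x)\big),$$
with equality for $g=h$.

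Let $h$ be an integer flow with a potential, and let $s\ne t$ be nodes. The following step sends one more unit from $s$ to $t$ and again yields an integer flow with a potential. Define edge lengths
$$\ell(x,y)=\begin{cases}-w(x,y)&\text{if }h(y,x)>0,\\ \phantom{-}w(x,y)&\text{otherwise.}\end{cases}$$
As $w$ is symmetric and nonnegative, $u$ is a potential for $h$ exactly when
$$u(y)-u(x)\le\ell(x,y)\quad\text{for all }x,y.\tag{3}$$
Summing (3) shows that no cycle has negative length. Use theorem 1 to find the distances $u'$ from $s$ and a simple shortest path from $s$ to $t$. Then $u'$ satisfies (3), with equality along the path.

For each edge $(x,y)$ of the path, lower $h(y,x)$ by one if it is positive, and otherwise raise $h(x,y)$ by one. The balance rises by one at $s$, falls by one at $t$, and is unchanged elsewhere. Every raised edge has $u'(y)-u'(x)=w(x,y)$, so $u'$ is a potential for the new flow.

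Start with the zero flow, which has the potential $0$. For each $x\in V\setminus\{*\}$, send $\alpha(x)$ units from $x$ to $*$ and $\beta(x)$ units from $*$ to $x$. This takes $O(N^2)$ evaluations of $d$ and $N$ steps of $O(N^3)$ operations. The result is an integer flow $h$ from $\alpha$ to $\beta$ that costs no more than any plan. Lemma 1 gives an integer plan that costs no more than $h$. So that plan is cheapest, and $w(h)=d^N(\alpha,\beta)$. $\square$

Each distance $u'(x)$ is a sum of fewer than $\#V$ values $\pm w(y,z)$, so for rational data the bit complexity is polynomial too.

**Corollary 1.** *Theorems 2 and 3 hold.*

PROOF: Let $\mathcal F$ consist of the indicator functions $1_A$ of the finite sets, with $Q=\#X\le\infty$. Then (b) holds.

A matching gives a flow from $1_A$ to $1_B$ with the cost shown in (2). Put one unit on each matched pair, on $(a,*)$ for each unmatched $a\in A$, and on $(*,b)$ for each unmatched $b\in B$. By lemma 1, $d^N(1_A,1_B)\le d^m(A,B)$.

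Conversely, every integer plan from $1_A$ to $1_B$ arises in this way, apart from its value on the free edge $(*,*)$. Hence theorem 6 gives $d^N(1_A,1_B)=d^m(A,B)$. The claims now follow from theorems 5 and 6. $\square$

*Example 1.* Let $X=\{a,c\}$ with $d(a,c)=2$ and $M=1$. Give each nonempty set total weight $1$, so that $Q=1$ and neither (a) nor (b) holds. The only plan from $\{a\}$ to $\{c\}$ uses the edge $(a,c)$ and costs $2$. Both sets are at distance $1/2$ from $\emptyset$, so the triangle inequality fails.

*Example 2.* Take the same space and the same $M$ with unit weights, so that $Q=2$ and (b) holds. The maximal flows from $\{a\}$ to $\emptyset$ and from $\emptyset$ to $\{c\}$ cost $1/2$ each. Gluing them puts $1/2$ on each of $(a,c)$, $(a,*)$, $(*,c)$ and $(*,*)$. This costs $3/2$, which is too much to prove the triangle inequality. Their sum costs $1$, as required.

## 7 Summary

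The netflow distance is the least cost of a flow with a prescribed balance, because intermediate stops can be skipped. Balances and costs add, so the distance is a metric. For integer weights, a cheapest flow can be built one unit at a time along shortest paths. This gives the polynomial time bound and the agreement with optimal matchings together. The normalised metric follows from one further inequality.
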